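# Hybrid Actor-Critic at a Nearly Optimal Rate with Only Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Sekhari, Song and Sun (2023) gave a hybrid actor-critic algorithm that accesses its value class only through least-squares regression. It competes with a policy if the reset distribution covers that policy, or if the offline data covers it and the class is Bellman complete. In both cases it uses order $\varepsilon^{-6}$ samples. We lower the exponent in both cases with the same oracle. Under Bellman completeness and the squared-error form of single-policy coverage, $\varepsilon^{-2-o(1)}$ samples suffice. This needs no pessimism, no convexity of the class, and no bound on bilinear rank, eluder dimension or policy-class complexity. Under the weaker signed coverage condition of Zhou et al., we obtain $\tilde O(\varepsilon^{-3})$. Under reset coverage without completeness, we obtain $\tilde O(\varepsilon^{-2})$. One procedure achieves all three bounds without knowing which condition holds, and the exponent 2 cannot be improved. The main tool is a debiased critic, stored as a short signed sum of regression outputs, whose Bellman backups remain realizable.

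## 1 Introduction

On-policy methods tolerate weak assumptions on the value class, but they need a reset distribution that covers a good policy. Offline methods replace this requirement by coverage in a dataset. In exchange, they typically need Bellman completeness and a pessimistic optimization over the class.

Zhou et al. (2023) showed that a learner with both kinds of data can have both guarantees using regression alone. With $H=1/(1-\gamma)$ and $A$ actions, their main theorem gives sample complexity

$$
O\left(\frac{H^{14}\big(\log A+\min\{C_{\rm npg},C_{\rm off}^2\}\big)^3\log(|\mathcal F|/\delta)}{\varepsilon^6}\right). \tag{1}
$$

Here $C_{\rm npg}$ measures reset coverage. The offline coefficient $C_{\rm off}$ may be used only under approximate completeness. They leave sharper rates open.

The difficulty is that the actor needs many updates, while each $\varepsilon$-accurate critic costs $\varepsilon^{-2}$ fresh samples. Reusing one dataset is not an easy remedy. For a nonconvex class, the complexity of the softmax policies can grow with every update (Tan et al., 2025).

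**Can least-squares regression alone reach the optimal exponent under either kind of coverage?**

We show that it can, when offline coverage is measured by squared Bellman errors. Our critics cost about $1/\varepsilon$ samples each on average. Each is inaccurate, but its bias is only about $\varepsilon$. Log-sum-exp backups make about $1/\varepsilon$ rounds sufficient.

A debiased critic lies outside $\mathcal F$ and can be very large away from the data. It must therefore be clipped, but completeness says nothing about clipped functions. We resolve this conflict with an auxiliary policy that reproduces the clipped value from the unclipped critic wherever that is possible. The remaining error is second order, both along the learner and along the comparator.

## 2 Related works

**On-policy RL.** Guarantees under reset coverage go back to Kakade and Langford (2002). Our on-policy argument starts from the natural policy gradient (NPG) analysis of Agarwal et al. (2021). Faster rates are known under other conditions. Scherrer (2014) obtains logarithmically many iterations with nonstationary policies and an approximate greedy oracle. Alfano et al. (2023) prove linear convergence with concentrability conditions that involve the iterates. Agarwal, Bullins and Singh (2023) obtain $\varepsilon^{-2}$ with a complete policy class, a policy optimization oracle and polynomial dependence on $A$.

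**Offline RL.** Xie et al. (2021) introduced the squared coverage coefficient used here. Their $\varepsilon^{-2}$ guarantee requires pessimistic optimization and depends on the size of a policy class. Recent offline actor-critic analyses, such as Li et al. (2026), also use a pessimistic critic oracle.

**Hybrid RL.** Song et al. (2023) and Tan et al. (2025) obtain $\varepsilon^{-2}$ rates without pessimism. Their bounds depend on a bilinear rank or an eluder-type dimension. Without such structure, (1) is the best bound we know for a regression-only hybrid algorithm under single-policy offline coverage.

**Techniques we borrow.** Randomized telescoping is the multilevel Monte Carlo method of Giles (2008), Rhee and Glynn (2015), and Blanchet and Glynn (2015). Asi et al. (2021) use it in optimization, and Suttle et al. (2023) use it for Markov noise in actor-critic methods. KL-regularized value iteration and its averaging of errors are due to Azar et al. (2012) and Vieillard et al. (2020). Moulin and Neu (2023) exploit the slow change of its policies. Our contribution is to carry debiasing through these nonlinear backups for an arbitrary Bellman complete class.

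## 3 Preliminaries

We use the model of Zhou et al. The MDP has a countable state space, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, kernel $P$ and discount $\gamma\in(0,1)$. An episode starts at $(s_0,a_0)\sim\mu_0$, and the policy acts from time 1.

Let $d_h^\pi$ be the law of $(s_h,a_h)$, and put

$$
d^\pi=(1-\gamma)\sum_{h\ge0}\gamma^hd_h^\pi,\qquad V^\pi=\mathbb E_\pi\sum_{h\ge0}\gamma^hr(s_h,a_h).
$$

For a stationary policy, $Q^\pi$ is its action-value function and $\mathcal T^\pi f=r+\gamma Pf(\cdot,\pi)$. Here $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $(Pv)(s,a)=\mathbb E[v(s')\mid s,a]$.

A *sample* is one online episode or one offline transition $(s,a,r,s')$ with $(s,a)\sim\nu$. Stopping an episode at a geometric time $h$ gives a draw from $d^\pi$. Continuing for $k$ more steps, with $\Pr(k)=(1-\gamma)\gamma^k$, gives the *rollout label* $Hr(s_{h+k},a_{h+k})$. It lies in $[0,H]$ and has conditional mean $Q^\pi(s_h,a_h)$.

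The class $\mathcal F$ is a finite set of at least two functions with values in $[0,H]$. The oracle returns any minimizer over $\mathcal F$ of an unweighted empirical square loss.

**Additional notation.** We write $\|f\|_\mu^2=\sum_{s,a}\mu(s,a)f(s,a)^2$, and $\operatorname{clip}_I$ for projection onto an interval $I$. Inside $\mathbb E_\pi$, a function with subscript $h$ is evaluated at time $h$. The notation $(\pi',v)=\operatorname{Soft}_\eta(\pi,g)$ means

$$
v(s)=\frac1\eta\log\sum_a\pi(a|s)e^{\eta g(s,a)},\qquad \pi'(a|s)=\pi(a|s)e^{\eta(g(s,a)-v(s))}.
$$

The symbol $\tilde O$ hides factors polylogarithmic in $H$, $1/\varepsilon$, $1/\delta$, the coverage coefficient, $\log A$ and $\log|\mathcal F|$.

## 4 Debiased Hybrid Actor-Critic

Fix integers $m\ge1$, $R\ge2$ and $J\ge0$. A *term of level $j$*, for $0\le j\le J$, is a pair $(w,f)$ with $w=\pm R^j$ and $f\in\mathcal F$. A list of terms represents the function $\sum wf$. All batches and random choices below are fresh, and all initial policies are uniform.

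**Algorithm 1: Debias$(w)$, for $|w|=R^j$ and a given regression problem.**

1. Draw $\ell\in\{j,\dots,J\}$ with $\Pr(\ell\ge k)=R^{j-k}$ for $j\le k\le J$.
2. For $k=j,\dots,\ell$, let $\hat f_k$ be the least-squares fit to $mR^k$ samples.
3. Return the term $(w,\hat f_j)$. For each $j<k\le\ell$, also return $(wR^{k-j},\hat f_k)$ and $(-wR^{k-j},\hat f_{k-1})$.

The returned weights sum to $w$. Large batches are rare, yet the returned function has the same mean as $w$ times the fit on the largest batch.

The main algorithm keeps a nonstationary policy $\pi^t=(\pi_1^t,\dots,\pi_L^t)$, which acts uniformly after time $L$.

**Algorithm 2: Debiased Hybrid Actor-Critic.** Set $\eta=1/(3H^2)$ and $I=[-H,2H]$, and fix $f_\circ\in\mathcal F$. In each round $t=1,\dots,T$, start from the list $\{(1,f_\circ)\}$, so that $G_L=f_\circ$. For $h=L,\dots,1$:

1. Set $g_h=\operatorname{clip}_I(G_h)$ and $(\pi_h^{t+1},v_h)=\operatorname{Soft}_\eta(\pi_h^t,g_h)$.
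2. Let $\tilde v_h(s)$ be the point of $[\min_aG_h(s,a),\max_aG_h(s,a)]$ nearest to $v_h(s)$. Let $\tilde\pi_h$ mix a minimizing and a maximizing action so that $G_h(s,\tilde\pi_h)=\tilde v_h(s)$.
3. Replace each term $(w,f)$ by the output of Debias$(w)$, run with inputs $(s,a)\sim\frac12(\nu+d_{h-1}^{\pi^t})$ and labels $r+\gamma f(s',\tilde\pi_h)$. Let $G_{h-1}$ be the function represented by the new list.

The output of round $t$ is $\hat\pi^t=\pi^{t+1}$.

The policy $\tilde\pi_h$ is never executed. It makes every regression target a backup $\mathcal T^{\tilde\pi_h}f$ of a single member of $\mathcal F$. Since the weights in the list always sum to one,

$$
\sum_{(w,f)}w\,\mathcal T^{\tilde\pi_h}f=r+\gamma P\tilde v_h. \tag{2}
$$

Two simpler routines handle the other coverage conditions.

**Algorithm 3: Single-loop variant.** Start from any $f^1\in\mathcal F$. In round $t$, set $(\pi^{t+1},v^t)=\operatorname{Soft}_\eta(\pi^t,f^t)$. Fit $f^{t+1}$ to $m$ samples with inputs from $\frac12(\nu+d^{\pi^{t+1}})$ and labels $r+\gamma v^t(s')$. The output $\hat\pi^t$ follows $\pi^{t+2-h}$ at times $h=1,\dots,t$, and is uniform afterwards.

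**Algorithm 4: On-policy variant.** In round $t$, run Debias$(1)$ with inputs from $d^{\pi^t}$ and rollout labels, and call the resulting function $G^t$. Set $g^t=\operatorname{clip}_{[-1/\eta,1/\eta]}(G^t)$ and $(\pi^{t+1},v^t)=\operatorname{Soft}_\eta(\pi^t,g^t)$. The output is $\hat\pi^t=\pi^t$.

## 5 Theoretical Analysis

Fix a stationary comparator $\pi^e$. In the following definitions, $\pi$ ranges over stationary policies and $f,f'$ range over $\mathcal F$.

**Definition 1 (Approximation errors).**

$$
\varepsilon_{\rm app}=\sup_\pi\min_f\|f-Q^\pi\|_{d^\pi},\qquad
\varepsilon_{\rm be}=\sup_{\pi,f}\min_{f'}\|f'-\mathcal T^\pi f\|_\infty .
$$

Zhou et al. assume $\varepsilon_{\rm app}=0$. Allowing a positive value lets $\mathcal F$ be a discretization of a continuous class.

**Definition 2 (Reset coverage).** $C_{\rm npg}=\sup_\pi\|d^{\pi^e}/d^\pi\|_\infty$.

**Definition 3 (Offline coverage).** Let $C_{\rm off}$ and $C_{\rm sq}$ be the least numbers in $[1,\infty]$ such that every residual $b=\mathcal T^\pi f-f'$ satisfies

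$$
\mathbb E_{d^{\pi^e}}[b]\le C_{\rm off}\|b\|_\nu,\qquad \|b\|_{d^{\pi^e}}^2\le C_{\rm sq}\|b\|_\nu^2 .
$$

The first is the transfer coefficient of Zhou et al., with their $f_{h+1},f_h$ written as $f,f'$, and raised to 1 if smaller. The second is the coefficient of Xie et al. (2021), taken over the same residuals. We have $C_{\rm off}^2\le C_{\rm sq}\le\|d^{\pi^e}/\nu\|_\infty$.

**Theorem 1 (Cumulative suboptimality).** Let $T\ge4\log A$, $L=\lceil H\log(2T)\rceil$ and $1\le C<\infty$. Let $n_{\max}$ be the largest possible batch size, which is $mR^J$ for Algorithms 2 and 4 and $m$ for Algorithm 3. Define

$$
\varepsilon_0=H\sqrt{\frac{8\log|\mathcal F|}{n_{\max}}},\qquad
\operatorname{Reg}_T=\Big(\sum_{t=1}^T\big(V^{\pi^e}-V^{\hat\pi^t}\big)\Big)_+ .
$$

**(a) Completeness and squared coverage.** Fix an integer $p\ge1$. Run Algorithm 2 with

$$
J=p-1,\quad R=\lceil T^{1/p}\rceil,\quad m=\big\lceil256\,p^2M^2L^2RTC\log|\mathcal F|\big\rceil,\quad\text{where }M=(2L+1)^J.
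$$

If $C_{\rm sq}\le C$ and $\varepsilon_{\rm be}\le\varepsilon_0$, then

$$
\mathbb E\operatorname{Reg}_T\le11H^3\log A .
$$

The expected total number of samples is $O\big(p^3(2L+1)^{3p}\,T^{2+1/p}\,C\log|\mathcal F|\big)$.

**(b) Completeness and signed coverage.** Run Algorithm 3 with $\eta=1/(2HL^{3/2})$ and $m=\lceil CT^2\log|\mathcal F|/(L^3\log^2A)\rceil$. If $C_{\rm off}^2\le C$ and $\varepsilon_{\rm be}\le\varepsilon_0$, then

$$
\mathbb E\operatorname{Reg}_T\le30H^2L^{3/2}\log A .
$$

The total number of samples is $Tm$.

**(c) Without completeness.** Run Algorithm 4 with $\eta=H^{-1}\sqrt{\log A/T}$, $R=2$, $J=\lceil\log_2T\rceil$ and $m=\lceil256(J+1)^2C\log|\mathcal F|\rceil$. If $C_{\rm npg}\le C$ and $\varepsilon_{\rm app}\le\varepsilon_0$, then

$$
\mathbb E\operatorname{Reg}_T\le10H^2\sqrt{T\log A}.
$$

The expected total number of samples is $O(TC\log|\mathcal F|\log^3T)$.

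Comparing the outputs by online rollouts removes the need to know $C$ or the applicable case.

**Corollary 2 (Sample complexity).** Fix $p\ge1$. There is a regression-only algorithm that takes $\varepsilon,\delta\in(0,1)$ and a budget $N$, uses at most $N$ samples, and returns a mixture policy $\hat\pi$ with the following property. If the conditions in any one row below hold, then $V^{\pi^e}-V^{\hat\pi}\le\varepsilon$ with probability at least $1-\delta$.

| Case | Approximation error | Sufficient budget |
|---|---|---|
| (a) | $\varepsilon_{\rm be}\le\varepsilon/\tilde O\big(H^{p+2}\sqrt{C_{\rm sq}}\log A\big)$ | $\tilde O\big(C_{\rm sq}H^{3p}(H^3\log A/\varepsilon)^{2+1/p}\log\lvert\mathcal F\rvert\big)$ |
| (b) | $\varepsilon_{\rm be}\le\varepsilon/\tilde O(HC_{\rm off})$ | $\tilde O\big(C_{\rm off}^2H^{15/2}\log A\,\log\lvert\mathcal F\rvert/\varepsilon^3\big)$ |
| (c) | $\varepsilon_{\rm app}\le\varepsilon/\tilde O\big(H\sqrt{C_{\rm npg}\log A}\big)$ | $\tilde O\big(C_{\rm npg}H^4\log A\,\log\lvert\mathcal F\rvert/\varepsilon^2\big)$ |

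The hidden factors in row (a) depend on $p$. One may also take $T=\lceil88H^3\log A/\varepsilon\rceil$ and $p=\lceil\sqrt{\log T/\log(2L+1)}\rceil$. The budget in row (a) then becomes

$$
\tilde O\left(\frac{C_{\rm sq}H^9\log^2A\,\log|\mathcal F|}{\varepsilon^2}\right)\cdot\exp\Big(4\sqrt{\log T\,\log(2L+1)}\Big). \tag{3}
$$

With the other parameters fixed, this is $\varepsilon^{-2-o(1)}$, and the tolerated $\varepsilon_{\rm be}$ is $\varepsilon^{1+o(1)}$.

**Comparison with (1).** Rows (b) and (c) improve both cases of (1) under its own assumptions, in accuracy, horizon and coverage. Row (b) also tolerates Bellman error of order $\varepsilon$, where the earlier result asks for order $\varepsilon^2$. Row (a) reaches the optimal exponent, but uses $C_{\rm sq}$ in place of $C_{\rm off}^2$. In particular, it applies whenever $d^{\pi^e}/\nu$ is bounded. The policies produced in cases (a) and (b) are nonstationary.

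**The exponent 2 is necessary.** This is the usual two-point argument. Take $\gamma=1/2$, two actions, states $o,x,+,-$, and uniform $\mu_0=\nu$. State $o$ leads to $x$. States $+$ and $-$ are absorbing, with reward 1 at $+$ and zero reward everywhere else. From $x$, the two actions reach $+$ with probabilities $\frac12\pm12\varepsilon$, and otherwise reach $-$.

All coefficients are at most 16, and a grid class of mesh $\varepsilon^2$ has $\log|\mathcal F|=O(\log(1/\varepsilon))$. Choosing the worse action costs $3\varepsilon$, so an $\varepsilon$-optimal policy identifies the better one. Each sample contains at most one transition out of $x$, which contributes $O(\varepsilon^2)$ to the KL divergence between the two instances. By Pinsker's inequality, success with probability $2/3$ needs $\Omega(\varepsilon^{-2})$ samples.

## 6 Conclusion

Ordinary regression suffices for the optimal sample exponent in hybrid RL, under either reset coverage or squared offline coverage with completeness. Three gaps remain. For the signed coefficient we prove only the exponent 3, because that coefficient does not control clipping errors. The subpolynomial factor in (3) comes from the growth of the critic's list, and we do not know whether it is necessary. We also make no claim that the powers of $H$ are tight.

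## Appendix A: Preliminaries

The facts in this section are standard. We use $e^x\le1+x+x^2$ for $|x|\le1$, and $(|x|-c)_+\le x^2/(4c)$ for $c>0$. For an adapted sequence $Y_i$, orthogonality of martingale differences gives

$$
\mathbb E\Big|\sum_iY_i\Big|\le\sum_i\mathbb E\big|\mathbb E[Y_i\mid\text{past}]\big|+\Big(\sum_i\mathbb EY_i^2\Big)^{1/2}. \tag{4}
$$

**Lemma 3 (Least squares).** Let $\hat f$ be fitted to $n$ i.i.d. pairs with $x\sim\rho$, $y\in[0,H]$ and $\mathbb E[y|x]=q(x)$. Then

$$
\mathbb E\|\hat f-q\|_\rho^2\le2\min_f\|f-q\|_\rho^2+\frac{16H^2\log|\mathcal F|}n .
$$

In particular, if $\min_f\|f-q\|_\rho\le\varepsilon_0$ and $n\le n_{\max}$, the right side is at most $32H^2\log|\mathcal F|/n$.

*Proof.* Put $U_f=(f(x)-y)^2-(q(x)-y)^2$ and $e_f=\|f-q\|_\rho^2$. Then $\mathbb EU_f=e_f$, $|U_f|\le H^2$ and $\mathbb EU_f^2\le4H^2e_f$. For $\theta=1/(8H^2)$, it follows that $\mathbb Ee^{-\theta U_f}\le e^{-\theta e_f/2}$.

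The empirical mean $\bar U_f$ therefore satisfies $\mathbb Ee^{\theta n(e_f/2-\bar U_f)}\le1$. Summing over $f$ and applying Jensen's inequality gives

$$
\mathbb E\max_f(e_f/2-\bar U_f)\le\frac{\log|\mathcal F|}{\theta n}.
$$

Finally, $\mathbb E\bar U_{\hat f}\le\min_fe_f$, because $\hat f$ minimizes $\bar U_f$. ∎

**Lemma 4 (Soft updates).** Let $(\pi',v)=\operatorname{Soft}_\eta(\pi,g)$.

1. We have $\min_ag(s,a)\le v(s)\le g(s,\pi')\le\max_ag(s,a)$.
2. If $\eta|g|\le1$, then $v(s)\le g(s,\pi)+\eta\sum_a\pi(a|s)g(s,a)^2$.
3. Along any sequence of updates starting from the uniform policy, $\sum_t(g^t(s,a)-v^t(s))\le\log A/\eta$.

*Proof.* The first inequality in part 1 is immediate. We have $g-v=\eta^{-1}\log(\pi'/\pi)$. The mean of this quantity under $\pi'$ is nonnegative, which completes part 1. Its sum over updates telescopes, which gives part 3. Part 2 follows from the bound on $e^x$ and $\log(1+x)\le x$. ∎

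## Appendix B: Debiased Regression Analysis

**Lemma 5 (One call).** Let $wG$ be the function returned by Debias$(w)$, where $|w|=R^j$. Suppose that for some finite measure $\mu$ and all $j\le k\le J$, the fit on $mR^k$ samples satisfies $\mathbb E\|\hat f_k-q\|_\mu^2\le\sigma^2R^{-k}$. Then

$$
\|\mathbb EG-q\|_\mu\le\sigma R^{-J/2},\qquad \mathbb E\|G-q\|_\mu^2\le\frac{4(J+1)^2R\sigma^2}{|w|}.
$$

The call uses at most $(J+1)m|w|$ samples in expectation.

*Proof.* For the analysis, generate all of $\hat f_j,\dots,\hat f_J$ independently of $\ell$. Then

$$
G-q=(\hat f_j-q)+\sum_{k=j+1}^J\mathbf 1\{\ell\ge k\}R^{k-j}(\hat f_k-\hat f_{k-1}).
$$

Expectations telescope to $\mathbb EG=\mathbb E\hat f_J$, and Jensen's inequality gives the first claim.

We have $\mathbb E\|\hat f_k-\hat f_{k-1}\|_\mu^2\le4\sigma^2R^{1-k}$. Hence each of the at most $J+1$ summands has expected squared norm at most $4\sigma^2R^{1-j}$. Minkowski's inequality gives the second claim.

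The expected number of samples is $\sum_{k=j}^JR^{j-k}mR^k\le(J+1)mR^j$. ∎

**Lemma 6 (Size of the list).** Every list in Algorithm 2 has at most $M=(2L+1)^J$ terms, and its total weight $W=\sum|w|$ satisfies $\mathbb EW\le M$.

*Proof.* Let $Z_i^k$ count the level-$k$ terms after $i$ backups of a round. A level-$j$ term produces one term of level $j$. For each $k>j$, it produces two terms of level $k$ with probability $R^{j-k}$. Therefore both $Z_i^k$ and $R^k\mathbb EZ_i^k$ are at most $D_i^k$, where

$$
D_0^k=\mathbf 1\{k=0\},\qquad D_{i+1}^k=D_i^k+2\sum_{j<k}D_i^j .
$$

These numbers are nondecreasing in $i$. So $D_L^0=1$, and $D_L^k\le2L\sum_{j<k}D_L^j$ for $k\ge1$. Induction on $k$ gives $\sum_{j\le k}D_L^j\le(2L+1)^k$. ∎

## Appendix C: Missing Proofs from Section 5

### C.1 Supporting technical results

Fix a round $t$ of Algorithm 2, and set $g_0=\operatorname{clip}_I(G_0)$. For $0\le h<L$, define

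$$
\xi_h=G_h-r-\gamma P\tilde v_{h+1},\qquad \zeta_h=g_h-r-\gamma Pv_{h+1},\qquad X_\pi=\sum_{h<L}\gamma^h\mathbb E_\pi\xi_h^2 .
$$

Regression controls $\xi_h$, while the actor is affected by $\zeta_h$. The two lemmas below hold for every realization of the data.

Since $v_{h+1}$ takes values in $I$ and $\gamma H=H-1$,

$$
r+\gamma Pv_{h+1}\in[-H+1,\,2H-1],\qquad|\zeta_h|\le3H. \tag{5}
$$

**Lemma 7 (Clipping is second order).** For every policy $\pi$,

$$
\sum_{h<L}\gamma^h\mathbb E_\pi|\zeta_h-\xi_h|\le\frac L2X_\pi .
$$

*Proof.* Let $o_h=|G_h-g_h|$ be the distance from $G_h$ to $I$. We first show that

$$
|\tilde v_h(s)-v_h(s)|\le o_h(s,a)\quad\text{for every action }a. \tag{6}
$$

Suppose that $[\min_aG_h(s,a),\max_aG_h(s,a)]$ meets $I$. Then this interval contains every $g_h(s,a)$. By Lemma 4 it contains $v_h(s)$, so $\tilde v_h(s)=v_h(s)$.

Otherwise all values $G_h(s,a)$ lie on one side of $I$. Then $g_h(s,\cdot)$ and $v_h(s)$ equal the nearer endpoint of $I$, and the left side of (6) equals $\min_ao_h(s,a)$. This proves (6).

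Now write

$$
G_h=(r+\gamma Pv_{h+1})+\xi_h+\gamma P(\tilde v_{h+1}-v_{h+1}).
$$

By (5), the first summand lies in $I$ at distance at least 1 from its endpoints. Hence

$$
o_h\le(|\xi_h|-1)_++\gamma P|\tilde v_{h+1}-v_{h+1}|.
$$

Put $O_h=\gamma^h\mathbb E_\pi o_h$. By (6), $O_h\le\frac14\gamma^h\mathbb E_\pi\xi_h^2+O_{h+1}$. Since $O_L=0$, every $O_h$ is at most $X_\pi/4$.

Finally, $\zeta_h-\xi_h=g_h-G_h+\gamma P(\tilde v_{h+1}-v_{h+1})$. Thus $\gamma^h\mathbb E_\pi|\zeta_h-\xi_h|\le O_h+O_{h+1}\le X_\pi/2$. Sum over $h$. ∎

**Lemma 8 (One round).**

$$
V^{\pi^e}-V^{\pi^{t+1}}\le2\gamma^LH+\sum_{h=1}^L\gamma^h\mathbb E_{\pi^e}[g_h-v_h]+\sum_{h<L}\gamma^h\big(\mathbb E_{\pi^t}\xi_h-\mathbb E_{\pi^e}\xi_h\big)+2L\big(X_{\pi^t}+X_{\pi^e}\big).
$$

*Proof.* Unrolling the definition of $\zeta_h$ along any policy $\pi$ gives

$$
\mathbb E_{\mu_0}g_0=\mathbb E_\pi\Big[\sum_{h<L}\gamma^hr(s_h,a_h)+\gamma^Lg_L\Big]+\sum_{h<L}\gamma^h\mathbb E_\pi\zeta_h-\sum_{h=1}^L\gamma^h\mathbb E_\pi[g_h-v_h].
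$$

Since $g_L=f_\circ$ takes values in $[0,H]$, the first expectation on the right is within $\gamma^LH$ of $V^\pi$.

Let $K_h=\mathbb E_{\pi^{t+1}}\log(\pi_h^{t+1}/\pi_h^t)\ge0$, so that $\mathbb E_{\pi^{t+1}}[g_h-v_h]=K_h/\eta$. Subtracting the identities for $\pi^e$ and $\pi^{t+1}$ gives

$$
V^{\pi^e}-V^{\pi^{t+1}}\le2\gamma^LH+\sum_{h=1}^L\gamma^h\mathbb E_{\pi^e}[g_h-v_h]-\sum_{h<L}\gamma^h\mathbb E_{\pi^e}\zeta_h+B, \tag{7}
$$

where

$$
B=\sum_{h<L}\gamma^h\mathbb E_{\pi^{t+1}}\zeta_h-\frac1\eta\sum_{h=1}^L\gamma^hK_h .
$$

Through time $h$, the KL divergence of the trajectory law of $\pi^{t+1}$ from that of $\pi^t$ is $\sum_{k=1}^hK_k$. Apply the Donsker–Varadhan inequality $\mathbb E_\alpha U\le\mathrm{KL}(\alpha\|\beta)+\log\mathbb E_\beta e^U$ to $U=\zeta_h/(3H)\in[-1,1]$. This gives

$$
\mathbb E_{\pi^{t+1}}\zeta_h\le3H\sum_{k=1}^hK_k+\mathbb E_{\pi^t}\Big[\zeta_h+\frac{\zeta_h^2}{3H}\Big].
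$$

After weighting by $\gamma^h$ and summing, the KL terms total at most $3H^2\sum_k\gamma^kK_k$. They are cancelled in $B$, because $1/\eta=3H^2$.

Next, $\zeta_h^2\le\xi_h^2+2\zeta_h(\zeta_h-\xi_h)\le\xi_h^2+6H|\zeta_h-\xi_h|$. Lemma 7 now gives

$$
B\le\sum_{h<L}\gamma^h\mathbb E_{\pi^t}\Big[\xi_h+3|\zeta_h-\xi_h|+\frac{\xi_h^2}{3H}\Big]\le\sum_{h<L}\gamma^h\mathbb E_{\pi^t}\xi_h+2LX_{\pi^t}.
$$

Lemma 7 also lets us replace $\zeta_h$ by $\xi_h$ in the comparator term of (7), at a cost of $LX_{\pi^e}/2$. ∎

### C.2 Hybrid analysis under squared coverage: Theorem 1(a)

Fix $t$ and $h<L$, and condition on the past just before $G_h$ is computed. The current list and $\tilde\pi_{h+1}$ are then fixed. Put

$$
\rho=\tfrac12(\nu+d_h^{\pi^t}),\qquad\mu=\gamma^h(d_h^{\pi^t}+d_h^{\pi^e}).
$$

Each regression has labels in $[0,H]$ and a target $q=\mathcal T^{\tilde\pi_{h+1}}f$, which is within $\varepsilon_{\rm be}$ of $\mathcal F$. For each individual fit, $b=q-\hat f_k$ is a residual of the form in Definition 3. Since $\gamma^hd_h^{\pi^e}\le Hd^{\pi^e}$,

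$$
\|b\|_\mu^2\le\|b\|_{d_h^{\pi^t}}^2+HC\|b\|_\nu^2\le2HC\|b\|_\rho^2 .
$$

By Lemma 3, the hypothesis of Lemma 5 holds with $\sigma^2=64CH^3\log|\mathcal F|/m$. Note that coverage is applied only to individual fits, never to their signed sums.

By (2), $\xi_h=\sum_iw_i(G^{(i)}-q_i)$, where $w_iG^{(i)}$ is the output of the $i$-th call and $q_i$ is its target. There are at most $M$ calls. Lemma 5 and Cauchy–Schwarz give

$$
\big\|\mathbb E[\xi_h\mid\text{past}]\big\|_\mu\le W\sigma R^{-J/2},\qquad\mathbb E\big[\|\xi_h\|_\mu^2\mid\text{past}\big]\le4p^2MWR\sigma^2 .
$$

Let $\tau^2=4p^2M^2R\sigma^2$. The choice of $m$ ensures $\tau^2\le H^3/(TL^2)$. Using $\mathbb EW\le M$ and $R^{J+1}\ge T$, we get

$$
\mathbb E\big\|\mathbb E[\xi_h\mid\text{past}]\big\|_\mu\le\frac{\tau}{2\sqrt T},\qquad\mathbb E\|\xi_h\|_\mu^2\le\tau^2. \tag{8}
$$

Sum Lemma 8 over $t$, and bound its four terms separately.

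- *Term 1.* Since $\gamma^L\le1/(2T)$, the total is at most $H$.
- *Term 2.* Lemma 4(3), applied at each $h$, bounds the total by $H\log A/\eta=3H^3\log A$.
- *Term 3.* The summands are adapted when listed in the order of computation. Each is a linear functional of $\xi_h$ that is determined by the past. Its absolute value is at most $\sqrt2\|\xi_h\|_\mu$, because $\mu$ has mass at most 2. By (4) and (8), the total has expected absolute value at most
$$
\frac{\sqrt2\,TL\tau}{2\sqrt T}+\sqrt{2TL}\,\tau\le2.2H^{3/2}.
$$
- *Term 4.* The quantity $X_{\pi^t}+X_{\pi^e}$ is the sum over $h$ of the squared norms in (8). The expected total is at most $2TL^2\tau^2\le2H^3$.

Therefore $\mathbb E\operatorname{Reg}_T\le3H^3\log A+5.2H^3\le11H^3\log A$.

By Lemmas 5 and 6, each of the $TL$ backups uses at most $pmM$ samples in expectation. Substituting $m$ and using $R\le2T^{1/p}$ gives the stated count. ∎

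### C.3 Hybrid analysis under signed coverage: Theorem 1(b)

Put $\xi^t=f^{t+1}-r-\gamma Pv^t$. By Lemma 4(1), $v^t=f^t(\cdot,\tilde\pi)$ for some policy $\tilde\pi$. So completeness applies to the regression target, and $-\xi^t$ is a residual as in Definition 3. Lemma 3 gives

$$
\mathbb E\|\xi^t\|_\nu,\quad\mathbb E\|\xi^t\|_{d^{\pi^{t+1}}}\ \le\ 8H\sqrt{\log|\mathcal F|/m}. \tag{9}
$$

*The critics nearly dominate the comparator.* For any bounded $f$, telescoping gives $V^{\pi^e}-\mathbb E_{\mu_0}f=H\,\mathbb E_{d^{\pi^e}}[\mathcal T^{\pi^e}f-f]$. Moreover,

$$
\mathcal T^{\pi^e}f^t-f^t=-\xi^t+(f^{t+1}-f^t)+\gamma P\big(f^t(\cdot,\pi^e)-v^t\big).
$$

Summing over $t$ and using Lemma 4(3),

$$
\sum_t\big(V^{\pi^e}-\mathbb E_{\mu_0}f^t\big)\le H\sqrt C\sum_t\|\xi^t\|_\nu+H^2+\frac{H\log A}\eta. \tag{10}
$$

*The outputs nearly attain the critics.* By Lemma 4(1), $f^{t+1}\le\mathcal T^{\pi^{t+1}}f^t+\xi^t$. Unrolling this for $n=\min\{t,L\}$ steps gives

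$$
\mathbb E_{\mu_0}f^{t+1}\le V^{\hat\pi^t}+\gamma^nH+\sum_{h<n}\gamma^h\mathbb E_{d_h^{\hat\pi^t}}|\xi^{t-h}|.
$$

Fix $h<n$ and let $u=t-h$. At times $1,\dots,h$, the policy $\hat\pi^t$ uses iterates at most $L$ updates away from $\pi^{u+1}$. Each update changes a log-probability by at most $\eta H$. So each action likelihood ratio with respect to $\pi^{u+1}$ differs from 1 by at most $e^{\eta HL}-1\le L^{-1/2}$.

Under $\pi^{u+1}$ these ratios have conditional mean 1. Their product therefore has second moment at most $(1+1/L)^h\le e$. By Cauchy–Schwarz,

$$
\mathbb E_{d_h^{\hat\pi^t}}|\xi^u|\le\sqrt e\,\|\xi^u\|_{d_h^{\pi^{u+1}}}.
$$

Sum over $t$ and regroup by $u$. Jensen's inequality gives $\sum_h\gamma^h\|\xi\|_{d_h^\pi}\le H\|\xi\|_{d^\pi}$. Also $\sum_t\gamma^{\min\{t,L\}}\le(H-1)+\frac12\le H$. Hence

$$
\sum_t\big(\mathbb E_{\mu_0}f^{t+1}-V^{\hat\pi^t}\big)\le H^2+\sqrt e\,H\sum_t\|\xi^t\|_{d^{\pi^{t+1}}}. \tag{11}
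$$

Add (10) and (11). Shifting the index from $f^t$ to $f^{t+1}$ costs at most $H$. By (9) and the choice of $m$,

$$
\mathbb E\operatorname{Reg}_T\le2H^2L^{3/2}\log A+3H^2+22H^2T\sqrt{\frac{C\log|\mathcal F|}m}\le30H^2L^{3/2}\log A.\qquad∎
$$

### C.4 Natural policy gradient analysis: Theorem 1(c)

Let $d_+^\pi(s)=\gamma\sum_{\bar s,\bar a}d^\pi(\bar s,\bar a)P(s|\bar s,\bar a)$, and define

$$
\Lambda_t(g)=\sum_sd_+^{\pi^e}(s)\big(g(s,\pi^e)-g(s,\pi^t)\big).
$$

The performance difference lemma (Kakade and Langford, 2002), applied from time 1, states that $V^{\pi^e}-V^{\pi^t}=H\Lambda_t(Q^{\pi^t})$.

For stationary $\pi$ we have $d_+^\pi(s)\pi(a|s)\le d^\pi(s,a)$. Also, $d^{\pi^e}\le Cd^{\pi^t}$ implies $d_+^{\pi^e}\le Cd_+^{\pi^t}$. So both measures defining $\Lambda_t$ have mass at most 1 and are bounded by $Cd^{\pi^t}$. It follows that

$$
|\Lambda_t(g)|\le2\sqrt C\,\|g\|_{d^{\pi^t}},\qquad|\Lambda_t(g)|\le2C\,\mathbb E_{d^{\pi^t}}|g|. \tag{12}
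$$

Let $\xi^t=G^t-Q^{\pi^t}$. Since $1/\eta\ge2H$,

$$
|G^t-g^t|\le\Big(|\xi^t|-\frac1{2\eta}\Big)_+\le\frac\eta2(\xi^t)^2,\qquad(g^t)^2\le2H^2+2(\xi^t)^2 .
$$

Write $Q^{\pi^t}=g^t+(G^t-g^t)-\xi^t$. Apply parts 2 and 3 of Lemma 4 to the first summand, and (12) to the second. This gives

$$
\sum_t\Lambda_t(Q^{\pi^t})\le\frac{\log A}\eta+2\eta TH^2+3\eta C\sum_t\|\xi^t\|_{d^{\pi^t}}^2+\Big|\sum_t\Lambda_t(\xi^t)\Big|.
$$

By Lemma 3, Lemma 5 applies conditionally on the past with

$$
\sigma^2=\frac{32H^2\log|\mathcal F|}m\le\frac{H^2}{8C(J+1)^2}.
$$

Thus $C\,\mathbb E\|\xi^t\|_{d^{\pi^t}}^2\le H^2$. By (12), $\Lambda_t(\xi^t)$ has second moment at most $4H^2$, and its conditional mean is at most $2\sqrt C\sigma2^{-J/2}\le H/\sqrt T$ in absolute value. Using (4),

$$
\mathbb E\operatorname{Reg}_T\le H\Big(\frac{\log A}\eta+5\eta TH^2+3H\sqrt T\Big)\le10H^2\sqrt{T\log A}.
$$

The expected number of samples is at most $T(J+1)m$. ∎

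### C.5 Sample complexity bound: Corollary 2

For each of the three routines, let $T$ be the least integer $T\ge4\log A$ for which its bound in Theorem 1 is at most $\varepsilon T/8$. In cases (a), (b) and (c), respectively,

$$
T=\lceil88H^3\log A/\varepsilon\rceil,\qquad T=\tilde O(H^{7/2}\log A/\varepsilon),\qquad T=O(H^4\log A/\varepsilon^2).
$$

For every power of two $C\in[1,N]$, run each routine $\lceil\log_2(2/\delta)\rceil$ times independently. Let $K=O(\log N\log(2/\delta))$ be the total number of runs. Abort a run before it uses more than $N/(2K)$ samples.

Each completed run proposes the uniform mixture of its outputs. Estimate the value of each proposal from $\lfloor N/(2K)\rfloor$ rollout labels started at $\mu_0$, and return the best one. If no run completes, return any policy.

Suppose that a row of the table applies. Take the least power of two $C$ that bounds its coefficient $C_{\rm sq}$, $C_{\rm off}^2$ or $C_{\rm npg}$. Substituting $T$ and $m$ into the definition of $\varepsilon_0$ gives the tolerance in that row; in case (a), use $R^p\le2^pT$. Substituting them into the sample counts of Theorem 1 shows that the stated budget makes $\lfloor N/(2K)\rfloor$ at least both

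- four times the expected number of samples of this run, and
- $8H^2\log(4K/\delta)/\varepsilon^2$.

Apply Markov's inequality to the sample count and to $\operatorname{Reg}_T$ of the unaborted run. With probability at least $1/2$, the run completes and its proposal has value at least $V^{\pi^e}-\varepsilon/2$. Hence some repetition succeeds with probability at least $1-\delta/2$.

By Hoeffding's inequality, all value estimates are within $\varepsilon/4$ with probability at least $1-\delta/2$. On both events, the selected policy has value at least $V^{\pi^e}-\varepsilon$.

Finally, for $p=\lceil\sqrt{\log T/\log(2L+1)}\rceil$,

$$
(2L+1)^{3p}\,T^{1/p}\le(2L+1)^3\exp\Big(4\sqrt{\log T\,\log(2L+1)}\Big),
$$

which gives (3). With the other parameters fixed, this choice also gives $n_{\max}=T^{2+o(1)}$, and hence $\varepsilon_0=\varepsilon^{1+o(1)}$. ∎
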